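# The minimal penalty for the martingale-difference-divergence information criterion with many independent irrelevant predictors

Claude

*Autonomous unpublished manuscript*

In this article, we determine how many predictors the Bayesian-type information criterion of Zhang, Liu, Wu and Fang can handle, and how small its penalty may be. We study a fixed regression with finite second moments to which independent sub-Gaussian irrelevant predictors are added, and we assume that the population criterion identifies the structural dimension. With $p\to\infty$ predictors and $n>p$ observations, the criterion is consistent for all such models if and only if its penalty $C_n\ge0$ satisfies $C_n\to0$ and $(n/p)^2(C_n+1/p)\to\infty$. The recommended penalty $\log n/n$ therefore has this property exactly when $p=o(n^{2/3})$. For $n^{2/3}\ll p\ll n$, the minimal penalty is of order $p^2/n^2$, and we find its exact constant. These results follow from an expansion of the maximized martingale difference divergence, uniform in the working dimension, whose noise term is given by the semicircle law.

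**Keywords and phrases:** Central mean subspace, Martingale difference divergence, Minimal penalty, Semicircle law, Structural dimension.

## 1. INTRODUCTION

Dimension reduction for the conditional mean (Cook and Li [10]) replaces a predictor $\mathbf X\in\mathbb R^p$ by linear combinations $\mathbf B^T\mathbf X$ for which the response $Y$ satisfies

$$E\{Y|\mathbf X\}=E\{Y|\mathbf B^T\mathbf X\}.\tag{1}$$

The smallest column space with this property is the central mean subspace (CMS), and its dimension $d_0$ is the structural dimension.

Following the distance covariance method of Sheng and Yin [17], Zhang et al. [20] estimated the CMS by maximizing the martingale difference divergence (MDD, Shao and Zhang [16]). To select $d_0$, they penalized the logarithm of the maximum by $C_nd$, where $d$ is the working dimension. Their Theorem 2 asserts consistency for fixed $p$ when $C_n\to0$ and $nC_n\to\infty$. They recommended $C_n=\log n/n$ and left the optimal choice of $C_n$ as an open problem.

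We solve this problem in the sense of the smallest consistent penalty, for models in which the added predictors are independent sub-Gaussian noise and the population criterion identifies $d_0$. For fixed $p$, no penalty is needed. For growing $p=o(n)$, maximization creates a spurious squared MDD of order $p\sqrt d/n$ at large working dimensions. This overtakes the signal when $p$ is of order $n^{2/3}$. At that point the dimension selected with the recommended penalty jumps from $d_0$ to about $0.168p$. Beyond that point a penalty of order $p^2/n^2$ is necessary and sufficient. This is much smaller than the order $p/n$ suggested by counting parameters.

Zhu et al. [22] gave sufficient conditions for the consistency of an eigenvalue-based criterion for sliced inverse regression with diverging $p$. Minimal penalties and the accompanying jump in dimension were introduced by Birgé and Massart [5] for Gaussian least squares. The closest work on spurious projections is that of Bickel et al. [4] and Montanari and Zhou [14]. The latter showed that projections of normal data can depart from normality by a Wasserstein distance of order $\sqrt{pd/n}$, for fixed $d$ and $p$ proportional to $n$. Zhu et al. [21] and Chakraborty and Zhang [7] showed that distance statistics reduce to low-order moments in high dimension, without optimizing over projections. Our problem needs an expansion of this kind that has an exact constant and holds simultaneously for all projections of all dimensions. In the decisive range the number $pd$ of parameters is much larger than $n$.

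Section 2 gives the expansion, and Section 3 derives the results on the penalty. Section 4 works out three examples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. METHODOLOGY

### 2.1 A brief review of the criterion

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let a prime denote an independent copy. Under finite second moments, Shao and Zhang [16] showed that, for $\mathbf U\in\mathbb R^d$,

$$\begin{aligned}\mathrm{MDD}(Y|\mathbf U)^2&=-E\{(Y-EY)(Y'-EY)\|\mathbf U-\mathbf U'\|\}\\&=\int_{\mathbb R^d}\big|E\{(Y-EY)e^{i\mathbf s^T\mathbf U}\}\big|^2\omega(\mathbf s)\,d\mathbf s,\end{aligned}\tag{2}$$

where $\omega(\mathbf s)$ is a positive multiple of $\|\mathbf s\|^{-d-1}$. It vanishes exactly when $E\{Y|\mathbf U\}$ is constant.

Given $n$ independent observations, let $\Phi_{kl}=\|\mathbf B^T(\mathbf X_k-\mathbf X_l)\|$ and $\Psi_{kl}=(Y_k-Y_l)^2/2$. Put

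$$\widetilde\Psi_{kl}=\Psi_{kl}-\frac{\sum_j\Psi_{kj}+\sum_j\Psi_{jl}}{n-2}+\frac{\sum_{i,j}\Psi_{ij}}{(n-1)(n-2)},$$

and define $\widetilde\Phi$ in the same way. The estimator used in [20] is

$$\mathrm{MDD}_n(Y|\mathbf B^T\mathbf X)^2=\frac1{n(n-3)}\sum_{k\ne l}\widetilde\Phi_{kl}\widetilde\Psi_{kl}.$$

With $\Sigma$ and $\hat\Sigma$ the population and sample covariance matrices of $\mathbf X$, let

$$m_p(d)=\max_{\mathbf B^T\Sigma\mathbf B=\mathbf I_d}\mathrm{MDD}(Y|\mathbf B^T\mathbf X)^2,\qquad \hat m(d)=\max_{\mathbf B^T\hat\Sigma\mathbf B=\mathbf I_d}\mathrm{MDD}_n(Y|\mathbf B^T\mathbf X)^2.$$

The selected dimension $\hat d$ is the smallest minimizer over $1\le d\le p$ of

$$G_n(d)=-\log\hat m(d)+C_nd,\qquad C_n\ge0,\tag{3}$$

where $G_n(d)=\infty$ if $\hat m(d)\le0$. We use the divisor $n$ in $\hat\Sigma$; the divisor $n-1$ gives the same $\hat d$. Penalties are deterministic unless they carry a hat.

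### 2.2 The maximized MDD with many predictors

A *model* is a joint law of $(Y,\mathbf Z,W_1,W_2,\ldots)$, not depending on $n$, that satisfies the following conditions.

**(C1)** $\mathbf Z\in\mathbb R^q$ has a nonsingular covariance matrix, $E\{Y^2+\|\mathbf Z\|^2\}<\infty$, and $\sigma^2=\mathrm{Var}(Y)>0$.

**(C2)** The $W_j$ are independent of each other and of $(Y,\mathbf Z)$. They have mean zero and variance one, and $\sup_jE\exp(W_j^2/K_0)\le2$ for some $K_0>0$.

The observed predictor $\mathbf X$ is any invertible affine transformation of $(\mathbf Z^T,W_1,\ldots,W_{p-q})^T$, where $p=p_n\ge q$. The transformation affects neither $m_p$ nor $\hat m$. The conditions allow discrete predictors, arbitrary links and errors that are heteroscedastic in $\mathbf Z$.

At the population level, large working dimensions carry almost no MDD.

**Proposition 1.** *Under (C1)–(C2), $\sup_pm_p(d)\to0$ as $d\to\infty$.*

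The sample behaves differently. Let $x(\alpha)$ be the upper $\alpha$-quantile of the semicircle density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. For $0<\alpha\le1$, define

$$\mu(\alpha)=\frac1\alpha\int_0^\alpha x(a)\,da,\qquad \psi(\alpha)=\frac{\sqrt\alpha\,\mu(\alpha)^2}{8\sqrt2}.\tag{4}$$

**Theorem 1.** *Assume (C1)–(C2) and $p/n\to0$. Then, in probability,*

$$\max_{1\le d\le p}\frac{\big|\hat m(d)-m_p(d)-\sigma^2p^{3/2}n^{-1}\psi(d/p)\big|}{1+p\sqrt d/n}\to0.\tag{5}$$

For $d=o(p)$, the noise term in (5) is asymptotic to $\sigma^2(p/n)\sqrt{d/8}$. It does not depend on the laws of the $W_j$.

The proof shows where this term comes from. For large $d$, the sample MDD measures essentially the covariance between $Y$ and the length of the projected predictor. That covariance is nearly maximized by eigenvectors from one end of the spectrum of the principal Hessian matrix of Li [12]. The noise eigenvalues of this matrix follow the semicircle law.

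## 3. ESTIMATING THE STRUCTURAL DIMENSION

Suppose that the regression of $Y$ on $\mathbf Z$ has a CMS of dimension $d_0\ge1$. Write the corresponding indices as $\mathbf B_0^T\mathbf X$, with $\mathbf B_0^T\Sigma\mathbf B_0=\mathbf I_{d_0}$, and let $m_0=\mathrm{MDD}(Y|\mathbf B_0^T\mathbf X)^2>0$. We call the model *regular* if

$$m_p(d_0)=m_0\ \text{ for all }p,\qquad \sup_pm_p(d)<m_0\ \text{ for each }d\ne d_0.\tag{6}$$

Condition (6) says that the population criterion gives the right answer. It is a strict form of the conclusions of Propositions 1 and 2 in [20]. It has to be assumed: Example 3 below shows that Proposition 2(i) of [20] can fail. For single-index models, it does follow from the independence condition of that paper.

**Proposition 2.** *Assume (C1)–(C2) and $d_0=1$. If $\mathbf B_0^T\mathbf X$ is independent of the residual $\mathbf X-\Sigma\mathbf B_0\mathbf B_0^T\mathbf X$, then the model is regular.*

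For $c\ge0$, let

$$J(c)=\max_{0<\alpha\le1}\psi(\alpha)e^{-c\alpha}.$$

Lemma 5 shows that the maximizer $\alpha(c)$ is unique. The value $\alpha(0)$ solves $4x(\alpha)=3\mu(\alpha)$, which gives $\alpha(0)\approx0.168$ and $J(0)\approx0.078$. The behaviour of the criterion is decided by

$$\Gamma_n=\frac{\sigma^2p^{3/2}}{m_0n}J(pC_n).\tag{7}$$

**Theorem 2.** *Assume that the model is regular, $p/n\to0$ and $C_n\to0$.*

*(i) If $\limsup\Gamma_n<1$, then $P\{\hat d=d_0\}\to1$.*

*(ii) If $\liminf\Gamma_n>1$, then $d_n=p\,\alpha(pC_n)\to\infty$ and $\hat d/d_n\to1$ in probability.*

In particular, $C_n=0$ is consistent when $p=o(n^{2/3})$. The recommended penalty does not extend this range.

**Corollary 1.** *Assume that the model is regular, $p/n\to0$ and $C_n=\log n/n$. Let $n^*=J(0)\sigma^2p^{3/2}/m_0$.*

*(i) If $\liminf n/n^*>1$, then $P\{\hat d=d_0\}\to1$.*

*(ii) If $\limsup n/n^*<1$, then $\hat d\to\infty$ in probability. If also $p\log n=o(n)$, then $\hat d/p\to\alpha(0)$ in probability.*

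Increasing the penalty can only decrease $\hat d$, so it can only increase the probability of underfitting. It is therefore natural to ask for the smallest penalty that prevents overfitting. Define

$$C_n^*=\frac{\sigma^4}{16e\,m_0^2}\cdot\frac{p^2}{n^2}.\tag{8}$$

Let $\hat C_n^*$ be obtained by replacing $\sigma^2$ with the sample variance of $Y$, and $m_0$ with $\max\{\hat m(d):d\le\min(p,n/p)\}$.

**Corollary 2.** *Assume that the model is regular and $p/n\to0$.*

*(i) If $C_n\to0$ and $\liminf C_n/C_n^*>1$, then $P\{\hat d=d_0\}\to1$. The same holds for the penalty $a\hat C_n^*$ with any fixed $a>1$.*

*(ii) If $p/n^{2/3}\to\infty$ and $\limsup C_n/C_n^*<1$, then $\hat d\to\infty$ in probability. If also $pC_n\to\infty$, then $2C_n\hat d\to1$ in probability.*

Our last theorem describes all penalties that work without knowledge of the model. It does not assume $p=o(n)$.

**Theorem 3.** *Let $p\to\infty$ with $p<n$. Then $P\{\hat d=d_0\}\to1$ for every regular model if and only if*

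$$C_n\to0\qquad\text{and}\qquad\frac{n^2}{p^2}\Big(C_n+\frac1p\Big)\to\infty.\tag{9}$$

*If (9) fails, there is a regular model with normal predictors and normal errors for which $P\{\hat d=d_0\}\to0$ along a subsequence.*

Thus, on regular models, the conditions $C_n\to0$ and $nC_n\to\infty$ of [20] remain sufficient exactly when $p=o(n^{2/3})$. The choice $C_n=p/n$ is consistent whenever $p=o(n)$, and no deterministic penalty covers a larger range.

## 4. EXAMPLES

Two identities make exact calculation possible. First, $|a-b|=\int(1\{a>t\}-1\{b>t\})^2dt$, so (2) gives

$$h(\theta):=\mathrm{MDD}(Y|\theta^T\mathbf X)^2=2\int\mathrm{Cov}(Y,1\{\theta^T\mathbf X>t\})^2dt.\tag{10}$$

Second, if $\vartheta$ is uniform on the unit sphere of $\mathbb R^d$, then $\|\mathbf v\|=\kappa_dE|\vartheta^T\mathbf v|$, where $\kappa_d=\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$. Hence

$$\mathrm{MDD}(Y|\mathbf B^T\mathbf X)^2=\kappa_dE\,h(\mathbf B\vartheta).\tag{11}$$

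The sequence $\kappa_d$ is strictly increasing, with $\kappa_1=1$ and $\kappa_d\kappa_{d+1}=\pi d/2$. It follows that $\kappa_d/d$ is strictly decreasing and $\kappa_d\le\sqrt{\pi d/2}$.

In this section, $\mathbf X$ is standard normal with first $q$ coordinates $\mathbf Z$, and $\varepsilon$ is an independent standard normal error. Let $Y=\beta^T\mathbf X+\mathbf X^T\mathbf H\mathbf X+s\varepsilon$ and $\|\theta\|=1$. Then

$$E\{Y-EY|\theta^T\mathbf X=t\}=(\beta^T\theta)t+(\theta^T\mathbf H\theta)(t^2-1).$$

The covariance in (10) is thus $\{\beta^T\theta+t\,\theta^T\mathbf H\theta\}\phi(t)$, where $\phi$ is the standard normal density. Therefore

$$h(\theta)=\pi^{-1/2}\{(\beta^T\theta)^2+(\theta^T\mathbf H\theta)^2/2\}.\tag{12}$$

**Example 1.** Let $Y=Z_1+s\varepsilon$ and $R^2=1/(1+s^2)$. The model is regular by Proposition 2, and $m_0=\pi^{-1/2}$. The critical sample size and the minimal penalty are

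$$n^*\approx0.139\,\frac{p^{3/2}}{R^2},\qquad C_n^*=\frac{\pi p^2}{16eR^4n^2}.$$

**Example 2.** Let $Y=\|\mathbf Z\|^2+\varepsilon$, so that $d_0=q$. The first $q$ rows $\mathbf B_Z$ of an orthonormal $\mathbf B$ have norm at most one and rank at most $q$. By (11)–(12), the squared MDD is $\kappa_dE\|\mathbf B_Z\vartheta\|^4/(2\sqrt\pi)$. Hence

$$m_p(d)=\frac{\kappa_d}{2\sqrt\pi}\min\Big\{1,\frac{q(q+2)}{d(d+2)}\Big\}.$$

This has a strict maximum at $d=q$, attained by the CMS. So regular models exist in every structural dimension.

**Example 3.** Let $Y=Z_1^2+bZ_2+s\varepsilon$ with $b^2\ge1/2$, so that $d_0=2$. By (11)–(12),

$$m_p(1)=\frac{b^2}{\sqrt\pi},\qquad m_p(d)=\frac{\kappa_d}{d\sqrt\pi}\Big\{b^2+\frac3{2(d+2)}\Big\}\quad(d\ge2),$$

and $m_p(2)=m_0$. The model is regular exactly when $b^2<3\pi/(32-8\pi)\approx1.37$. This includes Case (i) of Example 4 in [20], where $b=1$.

For $b=2$, we have $m_p(1)>m_0$. Then Proposition 2(i) of [20] fails and, by Theorem 1, $P\{\hat d=1\}\to1$ for fixed $p$. Related failures of monotonicity were found by Janson [11, Example 6.10] for distance covariance and by Liu and Ruan [13] for kernel feature selection.

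## 5. CONCLUSIONS

For regular models, the criterion of [20] with its recommended penalty extends to $p=o(n^{2/3})$ and no further. In the remaining range $n^{2/3}\ll p\ll n$, the minimal penalty is (8), and a plug-in version attains it up to any factor greater than one. Theorem 1 also shows that the penalty can be dropped if the search is confined to a range $d=o(n^2/p^2)$ that contains $d_0$.

Our results are asymptotic and concern global maximizers. We have not treated the boundary case $\Gamma_n\to1$, signals that weaken with $n$, or irrelevant predictors outside (C2).

## APPENDIX

By affine invariance, take $EY=0$, $\mathbf X=(\mathbf Z^T,\mathbf W^T)^T$, $E\mathbf X=\mathbf 0$ and $\Sigma=\mathbf I_p$. Here $\mathbf W\in\mathbb R^r$ with $r=p-q$. The corresponding row blocks of $\mathbf B$ are $\mathbf B_Z$ and $\mathbf B_W$. We write $V(\mathbf B)=\mathrm{MDD}(Y|\mathbf B^T\mathbf X)^2$, and $P_n$ for the average over the sample. The positive constants $K$ and $c_0$ may change from line to line but do not depend on $n$, $p$, $d$ or $\mathbf B$.

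We use the Hanson–Wright inequality [15, Theorem 1.1]. For symmetric $\mathbf Q$ and $t>0$,

$$P\{|\mathbf W^T\mathbf Q\mathbf W-\mathrm{tr}\,\mathbf Q|>t\}\le2\exp\Big\{-c_0\min\Big(\frac{t^2}{\|\mathbf Q\|_F^2},\frac t{\|\mathbf Q\|}\Big)\Big\}.\tag{A.1}$$

In particular, $\mathrm{Var}(\mathbf W^T\mathbf Q\mathbf W)\le K\|\mathbf Q\|_F^2$.

*Proof of Proposition 1.* Let $\mathbf B^T\mathbf B=\mathbf I_d$, $\mathbf a=\mathbf B_Z^T(\mathbf Z-\mathbf Z')$ and $\mathbf v=\mathbf B_W^T(\mathbf W-\mathbf W')$. The vector $\mathbf v$ is symmetric and independent of $(Y,Y',\mathbf Z,\mathbf Z')$, so

$$V(\mathbf B)=-E\big[YY'\big\{\tfrac12\|\mathbf v+\mathbf a\|+\tfrac12\|\mathbf v-\mathbf a\|-\|\mathbf v\|\big\}\big].$$

With $\Delta=\|\mathbf Z-\mathbf Z'\|$, the expression in braces lies between $0$ and $(\|\mathbf v\|^2+\Delta^2)^{1/2}-\|\mathbf v\|$. Also $E\|\mathbf v\|^2\ge2(d-q)$ and $\mathrm{Var}(\|\mathbf v\|^2)\le Kd$. Thus $P\{\|\mathbf v\|^2<d\}\le K/d$ for $d\ge4q$, and

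$$m_p(d)\le\frac KdE\{|YY'|\Delta\}+E\big\{|YY'|\big(\sqrt{d+\Delta^2}-\sqrt d\big)\big\}.$$

Since $E\{|YY'|\Delta\}<\infty$, dominated convergence completes the proof. □

*Proof of Proposition 2.* Rotate $\mathbf Z$ so that $\mathbf B_0^T\mathbf X=Z_1$, and write $E\{Y|\mathbf X\}=f(Z_1)$. For orthonormal $\mathbf B$, we have $\mathbf B^T\mathbf X=\mathbf aZ_1+\xi$, where $\|\mathbf a\|\le1$, $\xi$ is independent of $Z_1$, and $\mathrm{Cov}(\xi)=\mathbf I_d-\mathbf a\mathbf a^T$. As in [20], the integral in (2) factorizes:

$$V(\mathbf B)=\int|Ef(Z_1)e^{i\mathbf s^T\mathbf aZ_1}|^2\,|Ee^{i\mathbf s^T\xi}|^2\omega(\mathbf s)\,d\mathbf s\le\mathrm{MDD}(Y|\mathbf aZ_1)^2=\|\mathbf a\|m_0.\tag{A.2}$$

This gives $m_p(1)=m_0$.

Fix $d\ge2$, and suppose that $V(\mathbf B_k)\to m_0$ along some sequence, with $p$ allowed to vary. By (C1)–(C2), the variables $\|\xi_k\|^2$ are uniformly integrable. Along a subsequence, $\mathbf a_k\to\mathbf a$, and $\xi_k\to\xi$ in distribution and in second moments. By the first formula in (2), $V(\mathbf B_k)$ converges to the integral in (A.2) for this limit.

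Since $\mathrm{Cov}(\xi)=\mathbf I_d-\mathbf a\mathbf a^T\ne\mathbf 0$, we have $|Ee^{i\mathbf s^T\xi}|<1$ for almost every $\mathbf s$. The integral is therefore either zero or strictly less than $\|\mathbf a\|m_0$. This is a contradiction. □

The proof of Theorem 1 needs four lemmas, in all of which $p/n\to0$. We have

$$\|\hat\Sigma-\mathbf I_p\|=o_P(1),\qquad\|\bar{\mathbf X}\|=o_P(1).\tag{A.3}$$

Indeed, $\|P_n\mathbf W\mathbf W^T-\mathbf I_r\|=O_P(\sqrt{p/n})$ by [19, Theorem 4.6.1], and $P_n\mathbf Z\mathbf Z^T\to\mathbf I_q$ by the law of large numbers. Moreover, $E\|P_n\mathbf Z\mathbf W^T\|_F^2=qr/n$ and $E\|\bar{\mathbf X}\|^2=p/n$.

Call $\mathbf B$ *feasible* if $\mathbf B^T\hat\Sigma\mathbf B=\mathbf I_d$. Put

$$y_i=Y_i-\bar Y,\quad\hat\sigma^2=P_ny^2,\quad\mathbf u_i=\mathbf B^T(\mathbf X_i-\bar{\mathbf X}),\quad V_n(\mathbf B)=-\frac1{n^2}\sum_{i,j}y_iy_j\|\mathbf u_i-\mathbf u_j\|.$$

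Feasibility means $P_n\mathbf u\mathbf u^T=\mathbf I_d$.

**Lemma 1.** *For every feasible $\mathbf B$,*

$$|\mathrm{MDD}_n(Y|\mathbf B^T\mathbf X)^2-V_n(\mathbf B)|\le K\hat\sigma^2/\sqrt n.\tag{A.4}$$

*Moreover, $\max_{d\le p}d^{-1/2}|\hat m(d)-m_p(d)|=o_P(1)$.*

*Proof.* Direct calculation gives, for $k\ne l$,

$$\widetilde\Psi_{kl}=-y_ky_l-\frac{y_k^2+y_l^2}{n-2}+\frac{n\hat\sigma^2}{(n-1)(n-2)}.$$

The off-diagonal row sums of $\widetilde\Psi$ vanish, so $\widetilde\Phi$ may be replaced by $\Phi$ in $\mathrm{MDD}_n^2$. Feasibility gives $\|\mathbf u_k\|\le\sqrt n$, hence $\Phi_{kl}\le2\sqrt n$. This yields (A.4).

Let $F_n(\theta,t)=P_n\,y1\{\theta^T\mathbf X>t\}$ and $F(\theta,t)=E[Y1\{\theta^T\mathbf X>t\}]$. Half-spaces have VC dimension $p+1$. The maximal inequality for VC classes with square-integrable envelope $|Y|$ [18, Theorems 2.6.4 and 2.14.1] gives

$$\sup_{\theta,t}|F_n-F|=O_P(\sqrt{p/n}).$$

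Since $y$ and $Y$ are centred,

$$\int|F_n|\,dt\le P_n|y\,\theta^T(\mathbf X-\bar{\mathbf X})|\le\hat\sigma\|\hat\Sigma\|^{1/2}\|\theta\|,\qquad\int|F|\,dt\le\sigma\|\theta\|.$$

Apply (10)–(11) to both the population and the empirical law. We obtain $|V_n(\mathbf B)-V(\mathbf B)|\le\sqrt d\,\|\mathbf B\|\,O_P(\sqrt{p/n})$, uniformly in $d$ and $\mathbf B$.

Finally, the feasible matrices are $\mathbf B=\hat\Sigma^{-1/2}\mathbf U$ with $\mathbf U^T\mathbf U=\mathbf I_d$. By the Cauchy–Schwarz inequality,

$$|V(\mathbf B)-V(\mathbf U)|\le\sqrt2\sigma^2\|\mathbf B-\mathbf U\|_F\le\sqrt{2d}\,\sigma^2\|\hat\Sigma^{-1/2}-\mathbf I_p\|.$$

Now use (A.3). □

Let $D_n\to\infty$. In Lemmas 2 and 3, all stochastic orders are uniform over $D_n\le d\le p$ and feasible $\mathbf B$. Define

$$b_i=\|\mathbf u_i\|-\sqrt d,\qquad\rho_d^2=1+pd/n,\qquad\lambda_d=p\sqrt d/n.$$

Note that

$$\rho_d^2/\sqrt d\le1+\lambda_d,\qquad\rho_d^2/d\le\delta_n:=1/D_n+p/n\to0.\tag{A.5}$$

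**Lemma 2.** $P_nb^2=O_P(\rho_d^2)$.

*Proof.* Let $\mathcal Q$ be the set of symmetric $r\times r$ matrices of rank at most $d$ and norm at most one. Put $z_i(\mathbf Q)=\mathbf W_i^T\mathbf Q\mathbf W_i-\mathrm{tr}\,\mathbf Q$. Let $H(t)=t^2/d$ for $|t|\le d$, and $H(t)=2|t|-d$ otherwise. This function is convex, $H(2t)\le4H(t)$, and

$$\min(t^2/d,|t|)\le H(t)\le2\min(t^2/d,|t|).$$

By (A.1), $E\exp\{c_0H(z_i(\mathbf Q))\}\le2$ for $\mathbf Q\in\mathcal Q$. Write $S(\mathbf Q)=\sum_iH(z_i(\mathbf Q))$.

Every $\mathbf Q\in\mathcal Q$ is a product $\mathbf U_1\mathbf U_2^T$ of $r\times d$ matrices of norm at most one. The unit ball of such matrices has a $1/16$-net with at most $33^{pd}$ points. Hence $\mathcal Q$ has a $1/4$-net $\mathcal N\subset\mathcal Q$ with at most $33^{2pd}$ points. For a large constant $L$,

$$P\{\max_{\mathcal N}S>L(n+pd)\}\le33^{2pd}2^ne^{-c_0L(n+pd)}\le e^{-n-pd}.$$

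Given $\mathbf Q\in\mathcal Q$, choose $\mathbf Q_0\in\mathcal N$ within distance $1/4$. The difference has rank at most $2d$. Its spectral decomposition gives $\mathbf Q=\frac12(2\mathbf Q_0)+\frac14\mathbf Q_1+\frac14\mathbf Q_2$ with $\mathbf Q_1,\mathbf Q_2\in\mathcal Q$. By convexity,

$$\sup_{\mathcal Q}S\le2\max_{\mathcal N}S+\tfrac12\sup_{\mathcal Q}S.$$

Therefore, with probability at least $1-e^{-n}$, $\sup_{\mathcal Q}S\le4Ln\rho_d^2$ for all $d$ simultaneously.

By (A.3), we may assume $\mathbf I_p/2\preceq\hat\Sigma\preceq2\mathbf I_p$. Then $\|\mathbf B\|^2\le2$, and $f=\|\mathbf B_W\|_F$ satisfies $f^2\ge d/2-2q\ge d/4$ for large $n$. For $a\ge0$,

$$(a-f)^2\le\min\{(a^2-f^2)^2/f^2,\,|a^2-f^2|\}.$$

Taking $\mathbf Q=\mathbf B_W\mathbf B_W^T/2$ gives $(\|\mathbf B_W^T\mathbf W_i\|-f)^2\le16H(z_i(\mathbf Q))$.

The vectors $\mathbf u_i-\mathbf B_W^T\mathbf W_i=\mathbf B_Z^T\mathbf Z_i-\mathbf B^T\bar{\mathbf X}$ have mean square $O_P(1)$. Thus $P_n(\|\mathbf u\|-f)^2=O_P(\rho_d^2)$. Since $P_n\|\mathbf u\|^2=d$, the triangle inequality gives $|f-\sqrt d|=O_P(\rho_d)$, and the lemma follows. □

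**Lemma 3.** $V_n(\mathbf B)=(P_nyb)^2/\sqrt{8d}+o_P(1+\lambda_d)$.

*Proof.* Let $\eta=\delta_n^{1/4}$, which is less than $1/2$ for large $n$, and let $I=\{i:|b_i|>\eta\sqrt d\}$. Lemma 2 and (A.5) give $|I|/n=o_P(1)$. For every $L$,

$$\tau^2:=\frac1n\sum_{i\in I}y_i^2\le2L^2\frac{|I|}n+2P_nY^21\{|Y|>L\}+2\bar Y^2.$$

Hence $\tau=o_P(1)$.

Put $s_{ij}=(\|\mathbf u_i\|^2+\|\mathbf u_j\|^2)^{1/2}$, $t_{ij}=\mathbf u_i^T\mathbf u_j$ and

$$e_{ij}=\|\mathbf u_i-\mathbf u_j\|-s_{ij}+t_{ij}/\sqrt{2d}.$$

Feasibility implies

$$\frac1n\sum_jt_{ij}^2=\|\mathbf u_i\|^2,\qquad\frac1{n^2}\sum_{i,j}t_{ij}^2=d,\qquad\frac1{n^2}\sum_{i,j}y_iy_jt_{ij}=\|P_ny\mathbf u\|^2\le\hat\sigma^2.\tag{A.6}$$

We bound $n^{-2}\sum|y_iy_je_{ij}|$ over three groups of pairs.

(a) Suppose $i,j\notin I$. Then $|s_{ij}/\sqrt{2d}-1|\le\eta$. Apply $|\sqrt{1-x}-1+x/2|\le x^2/2$, valid for $|x|\le1$, with $x=2t_{ij}/s_{ij}^2$. This gives

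$$|e_{ij}|\le K\{t_{ij}^2/d^{3/2}+\eta|t_{ij}|/\sqrt d\}.$$

For the first term use $2|y_iy_j|\le y_i^2+y_j^2$, (A.6) and $\|\mathbf u_i\|^2\le4d$. For the second use the Cauchy–Schwarz inequality and (A.6). These pairs contribute at most $K\hat\sigma^2(d^{-1/2}+\eta)$.

(b) Suppose that $i$ or $j$ is in $I$ and $s_{ij}\ge\sqrt d/2$. Then $|e_{ij}|\le2|t_{ij}|/s_{ij}+|t_{ij}|/\sqrt{2d}\le5|t_{ij}|/\sqrt d$. By the Cauchy–Schwarz inequality, these pairs contribute at most $K\tau\hat\sigma$.

(c) Suppose $s_{ij}<\sqrt d/2$. Then $|b_i|,|b_j|>\sqrt d/2$, so $i,j\in I$ and $|e_{ij}|\le\sqrt d\le4|b_ib_j|/\sqrt d$. These pairs contribute at most $4\tau^2P_nb^2/\sqrt d$.

Together with the last inequality in (A.6), these bounds give

$$V_n(\mathbf B)=-\frac1{n^2}\sum_{i,j}y_iy_js_{ij}+o_P(1+\lambda_d).$$

Since $\sum y_i=0$, terms depending on only one index may be subtracted from $s_{ij}$. Therefore

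$$-\sum_{i,j}y_iy_js_{ij}=\sum_{i,j}y_iy_j\int_{\sqrt d}^{\|\mathbf u_i\|}\!\int_{\sqrt d}^{\|\mathbf u_j\|}\frac{aa'}{(a^2+a'^2)^{3/2}}\,da'\,da.$$

The integrand is at most $(8aa')^{-1/2}$. The mean of $a^{-1/2}$ between $\sqrt d$ and any nonnegative number is at most $2d^{-1/4}$. So the double integral is at most $4|b_ib_j|/\sqrt{8d}$ in absolute value. If $i,j\notin I$, it equals $\{1+O(\eta)\}b_ib_j/\sqrt{8d}$. Consequently,

$$\Big|-\frac1{n^2}\sum_{i,j}y_iy_js_{ij}-\frac{(P_nyb)^2}{\sqrt{8d}}\Big|\le K(\eta\hat\sigma^2+\tau\hat\sigma)\frac{P_nb^2}{\sqrt d}=o_P(1+\lambda_d).\qquad\square$$

The next lemma is a version, for signed weights, of results of Bai and Yin [2] and Chen and Pan [9]. Part (i) uses Lindeberg replacement, as in Chatterjee [8]. Part (ii) uses the barrier method of Batson et al. [3], with a potential of the type in Allen-Zhu et al. [1]. Chafaï and Tikhomirov [6] used barriers to locate the spectral edges of sample covariance matrices.

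**Lemma 4.** *Let $g_1,\ldots,g_n$ be independent copies of a fixed bounded variable with mean zero and variance $v^2>0$, independent of the $\mathbf W_i$. Let $\sqrt n\le r=o(n)$ and $\mathbf A=(nr)^{-1/2}\sum_ig_i\mathbf W_i\mathbf W_i^T$. Then, in probability,*

*(i) the empirical spectral distribution of $\mathbf A/v$ converges to the semicircle law;*

*(ii) $\lambda_{\max}(\mathbf A)\to2v$ and $\lambda_{\min}(\mathbf A)\to-2v$.*

*Proof.* (i) Let $\mathbf T_i=g_i(\mathbf W_i\mathbf W_i^T-\mathbf I)/\sqrt{nr}$. Then $\|\mathbf A-\sum\mathbf T_i\|=O_P(r^{-1/2})$. The entries of $\mathbf T_i$ on and above the diagonal are centred and uncorrelated. Their variance is $v^2/(nr)$ off the diagonal and at most $K/(nr)$ on it. Let $\mathbf T_i^*$ be independent symmetric normal matrices with the same first two moments. By Wigner's theorem, the spectral distribution of $\sum\mathbf T_i^*/v$ converges to the semicircle law.

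Fix a nonreal $\zeta$, and let $s(\mathbf M)=r^{-1}\mathrm{tr}(\mathbf M-\zeta\mathbf I)^{-1}$. By the resolvent identity and Hölder's inequality, the second-order expansion of $s(\mathbf M+\mathbf T)$ in $\mathbf T$ has remainder at most $\mathrm{tr}|\mathbf T|^3/(r|\mathrm{Im}\,\zeta|^4)$. We have $E\,\mathrm{tr}|\mathbf T_i|^3\le K(r/n)^{3/2}$ and $E\,\mathrm{tr}|\mathbf T_i^*|^3\le Krn^{-3/2}$. Replacing the summands one at a time gives

$$\big|Es\big(\textstyle\sum\mathbf T_i\big)-Es\big(\sum\mathbf T_i^*\big)\big|=O(\sqrt{r/n}).$$

Also $|s(\mathbf M+\mathbf T)-s(\mathbf M)|\le\mathrm{tr}|\mathbf T|/(r|\mathrm{Im}\,\zeta|^2)$ and $E(\mathrm{tr}|\mathbf T_i|)^2\le Kr/n$. The Efron–Stein inequality gives $\mathrm{Var}\{s(\sum\mathbf T_i)\}=O(1/r)$. This proves (i).

(ii) For $\gamma>0$ and symmetric $\mathbf M$, define

$$\Lambda_\gamma(\mathbf M)=\min_{x>\lambda_{\max}(\mathbf M)}\Big\{x+\frac\gamma r\mathrm{tr}(x\mathbf I-\mathbf M)^{-1}\Big\}.$$

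Then $\Lambda_\gamma(\mathbf M)\ge\lambda_{\max}(\mathbf M)$ and $\Lambda_\gamma(\mathbf 0)=2\sqrt\gamma$. At the minimizer, $\mathbf R=(x\mathbf I-\mathbf M)^{-1}$ satisfies $\mathrm{tr}\,\mathbf R^2=r/\gamma$, and hence $\mathrm{tr}\,\mathbf R\le r/\sqrt\gamma$.

Fix $\epsilon\in(0,1)$. Let $\gamma_k=\epsilon+(1+\epsilon)v^2(1-k/n)$ and $\mathbf A_0=\mathbf 0$. Given $\mathbf A_k$, let $x$ and $\mathbf R$ correspond to $\Lambda_{\gamma_k}(\mathbf A_k)$, and set

$$\mathbf w=\mathbf W_{k+1},\qquad t=\frac{g_{k+1}}{\sqrt{nr}}1\{\mathbf w^T\mathbf R\mathbf w\le2r/\sqrt\epsilon\},\qquad\mathbf A_{k+1}=\mathbf A_k+t\mathbf w\mathbf w^T.$$

Since $\|\mathbf R\|\le\|\mathbf R\|_F\le\sqrt{r/\epsilon}$, (A.1) gives $P\{\mathbf A_n\ne\mathbf A\}\le2ne^{-c_0\sqrt r}\to0$.

We have $|t|\mathbf w^T\mathbf R\mathbf w\le K\sqrt{r/(n\epsilon)}\to0$. For large $n$, the matrix $x\mathbf I-\mathbf A_{k+1}$ is therefore positive definite. The Sherman–Morrison formula gives

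$$\begin{aligned}\mathrm{tr}(x\mathbf I-\mathbf A_{k+1})^{-1}&=\mathrm{tr}\,\mathbf R+\frac{t\,\mathbf w^T\mathbf R^2\mathbf w}{1-t\,\mathbf w^T\mathbf R\mathbf w}\\&\le\mathrm{tr}\,\mathbf R+t\,\mathbf w^T\mathbf R^2\mathbf w+(1+\epsilon)t^2(\mathbf w^T\mathbf R^2\mathbf w)(\mathbf w^T\mathbf R\mathbf w).\end{aligned}$$

Let $E_k$ denote expectation given the first $k$ observations. The term linear in $t$ has mean zero, because $g_{k+1}$ is centred and independent of $\mathbf w$. The variance bound after (A.1) gives

$$E_k(\mathbf w^T\mathbf R^2\mathbf w)(\mathbf w^T\mathbf R\mathbf w)\le\mathrm{tr}\,\mathbf R^2\,(\mathrm{tr}\,\mathbf R+K\|\mathbf R\|_F).$$

Using $\gamma_{k+1}\mathrm{tr}\,\mathbf R^2\le r$, we obtain

$$E_k\Lambda_{\gamma_{k+1}}(\mathbf A_{k+1})\le x+\Big\{\gamma_{k+1}+\frac{(1+\epsilon)v^2}n\Big\}\frac{\mathrm{tr}\,\mathbf R}r+\frac K{n\sqrt{r\epsilon}}=\Lambda_{\gamma_k}(\mathbf A_k)+\frac K{n\sqrt{r\epsilon}}.$$

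Summing over $k$ shows that $E\lambda_{\max}(\mathbf A_n)\le2\sqrt{\gamma_0}+o(1)$.

By (i), $\{2v-\lambda_{\max}(\mathbf A_n)\}_+\to0$ in probability. It also converges in mean, since $\lambda_{\max}(\mathbf A_n)\ge\mathrm{tr}\,\mathbf A_n/r$ and $E(\mathrm{tr}\,\mathbf A_n/r)^2\le K/r$. Markov's inequality now gives, for every $\delta>0$,

$$\limsup P\{\lambda_{\max}(\mathbf A)>2v+\delta\}\le(2\sqrt{\gamma_0}-2v)/\delta.$$

Letting $\epsilon\to0$ proves the claim for $\lambda_{\max}$. For $\lambda_{\min}$, replace $g_i$ by $-g_i$. □

*Proof of Theorem 1.* By Lemma 1, we can choose $D_n\to\infty$, with $D_n\le n/p$, so slowly that $\max_{d<D_n}|\hat m(d)-m_p(d)|=o_P(1)$. For $d<D_n$ the noise term in (5) is at most $\sigma^2\sqrt{p/n}\to0$.

It remains to treat $D_n\le d\le p$. In this range $m_p(d)\to0$ uniformly, by Proposition 1. Passing to subsequences, we may assume that either $p\le n^{3/5}$ throughout or $p>n^{3/5}$ throughout.

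In the first case $\max_d\lambda_d\to0$. Lemma 2 gives $(P_nyb)^2/\sqrt d=O_P(d^{-1/2}+\lambda_d)=o_P(1)$. So (5) follows from (A.4) and Lemma 3.

In the second case, we show that, uniformly in $d$,

$$\max_{\mathbf B\text{ feasible}}|P_nyb|=\frac\sigma2\mu(d/p)\sqrt{pd/n}+o_P(\rho_d).\tag{A.7}$$

Fix $0<\epsilon<\sigma$. Choose a bounded function $g$ with $Eg(Y)=0$ and $E\{Y-g(Y)\}^2\le\epsilon^2$. Put $g_i=g(Y_i)$ and $v^2=Eg(Y)^2$, so that $|v-\sigma|\le\epsilon$. Since $2\sqrt d\,b_i=\|\mathbf u_i\|^2-d-b_i^2$, Lemma 2 and (A.5) yield

$$\Big|P_nyb-\frac{\mathrm{tr}(\mathbf B^T\mathbf M\mathbf B)-dP_ng}{2\sqrt d}\Big|\le\{\epsilon+o_P(1)\}(P_nb^2)^{1/2},\tag{A.8}$$

where $\mathbf M=P_n\,g(\mathbf X-\bar{\mathbf X})(\mathbf X-\bar{\mathbf X})^T$. Here $P_ng=O_P(n^{-1/2})=o_P(\sqrt{p/n})$.

Let $\tilde{\mathbf A}$ be the matrix of Lemma 4, padded with $q$ zero rows and columns. The difference $\mathbf M-\sqrt{r/n}\,\tilde{\mathbf A}$ has rank at most $2q+2$ and norm $O_P(1)$. It therefore contributes $O_P(1)$ to the trace in (A.8). By (A.3) and Lemma 4,

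$$\|\hat\Sigma^{-1/2}\tilde{\mathbf A}\hat\Sigma^{-1/2}-\tilde{\mathbf A}\|=o_P(1).$$

By Ky Fan's principle, $\max_{\mathbf U^T\mathbf U=\mathbf I_d}|\mathrm{tr}(\mathbf U^T\tilde{\mathbf A}\mathbf U)|$ is the sum of the $d$ largest eigenvalues of either $\tilde{\mathbf A}$ or $-\tilde{\mathbf A}$. The function $x(\cdot)$ is continuous on $[0,1]$. So the two parts of Lemma 4 imply that the upper quantile functions of both spectra converge uniformly to $vx(\cdot)$. It follows that

$$\max_{\mathbf B\text{ feasible}}|\mathrm{tr}(\mathbf B^T\mathbf M\mathbf B)|=d\sqrt{p/n}\,\{v\mu(d/p)+o_P(1)\}+O_P(1).$$

Insert this in (A.8). The bound in Lemma 2 does not depend on $\epsilon$, so letting $\epsilon\to0$ proves (A.7).

Finally, square (A.7) and divide by $\sqrt{8d}$. By (A.4), (A.5) and Lemma 3,

$$\hat m(d)=\frac{\sigma^2\mu(d/p)^2}{8\sqrt2}\lambda_d+o_P(1+\lambda_d).$$

This is (5). □

**Lemma 5.** *The maximizer $\alpha(c)$ is unique, and the following hold.*

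*(i) $J(c)\le(16ec)^{-1/2}$. As $c\to\infty$, $J(c)\sim(16ec)^{-1/2}$ and $c\,\alpha(c)\to1/2$.*

*(ii) Uniformly in $c\ge0$, $J(c)\asymp(1+c)^{-1/2}$ and $\alpha(c)\asymp(1+c)^{-1}$.*

*(iii) For each $\delta>0$ there is $\eta>0$ such that $\psi(\alpha)e^{-c\alpha}\le(1-\eta)J(c)$ whenever $c\ge0$ and $|\alpha/\alpha(c)-1|\ge\delta$.*

*Proof.* From (4),

$$\alpha(\log\psi)'(\alpha)=2x(\alpha)/\mu(\alpha)-3/2.$$

The semicircle density is log-concave, so its mean residual life $\mu-x$ is nonincreasing in $x$. Hence $x(\alpha)/\mu(\alpha)$ decreases strictly from $1$ to $0$ on $(0,1/2]$. It is negative on $(1/2,1)$. Therefore $(\log\psi)'$ decreases strictly from $\infty$ to its only zero and is negative afterwards.

This gives uniqueness and continuity of $\alpha(c)$, and $c\,\alpha(c)\to1/2$. The rest of (i) follows because $\psi(\alpha)\le\sqrt{\alpha/8}$, with asymptotic equality as $\alpha\to0$. Part (ii) follows by continuity and positivity.

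If (iii) fails, there are $c_k$ and $\alpha_k$ with $|\alpha_k/\alpha(c_k)-1|\ge\delta$ and $\psi(\alpha_k)e^{-c_k\alpha_k}/J(c_k)\to1$. A bounded subsequence of $c_k$ contradicts uniqueness. If $c_k\to\infty$, then $t_k=c_k\alpha_k$ satisfies $\sqrt{t_k/8}\,e^{-t_k}\to(16e)^{-1/2}$. This forces $t_k\to1/2$, again a contradiction. □

*Proof of Theorem 2.* The estimator $\hat d$ maximizes $T(d)=\hat m(d)e^{-C_nd}$ whenever this maximum is positive. By Lemma 5(ii),

$$\max_{d\le p}\lambda_de^{-C_nd}\le Kp^{3/2}n^{-1}(1+pC_n)^{-1/2}\le K\Gamma_n.$$

Theorem 1 therefore gives, uniformly in $d$,

$$T(d)=m_p(d)e^{-C_nd}+m_0\Gamma_nw_n(d)+o_P(1+\Gamma_n),\tag{A.9}$$

where $w_n(d)=\psi(d/p)e^{-C_nd}/J(pC_n)\in[0,1]$. For fixed $D$, Lemma 1 gives

$$\max_{d\le D}|T(d)-m_p(d)|=o_P(1).\tag{A.10}$$

(i) Choose $\eta>0$ with $\limsup\Gamma_n<1-2\eta$. By Proposition 1, choose $D\ge d_0$ with $m_p(d)\le\eta m_0$ for all $d>D$ and all $p$. Then (A.9) gives $\max_{d>D}T(d)\le(1-\eta)m_0+o_P(1)$. By (6) and (A.10), $T(d_0)\to m_0$ in probability, and $d_0$ beats every other $d\le D$ with probability tending to one.

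(ii) The assumption forces $p\to\infty$. Hence $d_n\asymp(C_n+1/p)^{-1}\to\infty$ and $w_n(\lceil d_n\rceil)\to1$. By (A.9),

$$\max_dT(d)\ge m_0\Gamma_n\{1-o_P(1)\}.\tag{A.11}$$

Fix $\delta>0$, take $\eta$ from Lemma 5(iii), and choose $D$ with $m_p(d)\le\eta m_0/2$ for $d>D$. If $d\le D$, then $T(d)\le m_0+o_P(1)$ by (A.10). If $d>D$ and $|d/d_n-1|\ge\delta$, then $T(d)\le m_0\Gamma_n\{1-\eta/2+o_P(1)\}$ by (A.9). Both bounds are below (A.11) with probability tending to one. □

*Proof of Corollary 1.* We have $\Gamma_n=(n^*/n)J(pC_n)/J(0)\le n^*/n$, which gives (i). For (ii), pass to subsequences. If $pC_n\to0$, then $J(pC_n)\to J(0)$ and $\alpha(pC_n)\to\alpha(0)$. If $pC_n$ is bounded away from zero, then $p\ge c_0n/\log n$, and Lemma 5(ii) gives $\Gamma_n\to\infty$. Theorem 2(ii) applies in both cases. □

*Proof of Corollary 2.* Lemma 5(i) gives $\Gamma_n\le(C_n^*/C_n)^{1/2}$. This proves (i) for deterministic penalties.

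For $d\le n/p$ we have $\lambda_d\le\sqrt{p/n}$. Hence Theorem 1 and (6) give $\hat C_n^*/C_n^*\to1$ in probability. Take $1<a_1<a<a_2$. Both $a_1C_n^*$ and $a_2C_n^*$ are consistent, and $\hat d$ is nonincreasing in the penalty. So $a\hat C_n^*$ is consistent.

Under (ii), $pC_n^*\to\infty$ and $C_n\le aC_n^*$ eventually, for some $0<a<1$. Since $J$ is decreasing, Lemma 5(i) gives $\liminf\Gamma_n\ge a^{-1/2}>1$. Now apply Theorem 2(ii). If $pC_n\to\infty$, then $C_nd_n\to1/2$ by Lemma 5(i). □

*Proof of Theorem 3.* Condition (9) implies $p/n\to0$. By Lemma 5(ii), with absolute implied constants,

$$\Gamma_n\asymp\frac{\sigma^2}{m_0}\Big\{\frac{n^2}{p^2}\Big(C_n+\frac1p\Big)\Big\}^{-1/2}.\tag{A.12}$$

Sufficiency follows from Theorem 2(i). For necessity we use normal predictors, for which $\hat\Sigma$ is almost surely invertible because $p<n$.

Suppose first that $C_n\ge c>0$ along a subsequence. For $d\ge2$, let $\mathbf O$ be a uniformly random $d\times(d-1)$ matrix with orthonormal columns. Then $E\|\mathbf O^T\mathbf u\|=\nu_d\|\mathbf u\|$ for a constant $\nu_d$. For a unit vector $\mathbf u$, we get $\nu_d\ge E\|\mathbf O^T\mathbf u\|^2=1-1/d$.

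The statistic $\mathrm{MDD}_n^2$ is linear in the distances $\Phi_{kl}$, and $\mathbf B\mathbf O$ is feasible whenever $\mathbf B$ is. Averaging over $\mathbf O$ gives $\hat m(d-1)\ge\nu_d\hat m(d)$. So $\hat d=d\ge2$ requires $C_n\le-\log(1-1/d)\le1/(d-1)$. In Example 2 with $q>1+1/c$, the true dimension is never selected along the subsequence.

Suppose next that $C_n\to0$ but $(n/p)^2(C_n+1/p)$ is bounded along a subsequence. Take Example 1 with $s$ so large that, by (A.12), $\Gamma_n\ge2$ along this subsequence. If $p/n\to0$ along a further subsequence, Theorem 2(ii) applies.

Otherwise $p/n$ is bounded away from zero. Put $p'=\lceil n(C_n+n^{-1/2})^{1/4}\rceil$. Then $p'=o(n)$, $p'\le p$ eventually, and $(n/p')^2(C_n+1/p')\to0$. Discarding predictors cannot increase $\hat m(d)$. Applying (A.11) to the first $p'$ predictors therefore shows that $\max_dT(d)\to\infty$ in probability. On the other hand, the Cauchy–Schwarz inequality and (A.4) give $\hat m(1)\le\hat\sigma^2(\sqrt2+K/\sqrt n)=O_P(1)$. Thus $P\{\hat d=1\}\to0$ along the subsequence. □

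## REFERENCES

[1] Allen-Zhu, Z., Liao, Z., and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, pages 237–245.

[2] Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *The Annals of Probability*, 16:863–875.

[3] Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721.

[4] Bickel, P. J., Kur, G., and Nadler, B. (2018). Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences*, 115:9151–9156.

[5] Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73.

[6] Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields*, 170:847–889.

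[7] Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. *Electronic Journal of Statistics*, 15:5455–5522.

[8] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *The Annals of Probability*, 34:2061–2076.

[9] Chen, B. B. and Pan, G. M. (2012). Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero. *Bernoulli*, 18:1405–1420.

[10] Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics*, 30:455–474.

[11] Janson, S. (2019). On distance covariance in metric and Hilbert spaces. arXiv:1910.13358.

[12] Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association*, 87:1025–1039.

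[13] Liu, K. and Ruan, F. (2024). On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903.

[14] Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

[15] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

[16] Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *Journal of the American Statistical Association*, 109:1302–1318.

[17] Sheng, W. and Yin, X. (2016). Sufficient dimension reduction via distance covariance. *Journal of Computational and Graphical Statistics*, 25:91–104.

[18] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

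[19] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[20] Zhang, Y., Liu, J., Wu, Y., and Fang, X. (2019). A martingale-difference-divergence-based estimation of central mean subspace. *Statistics and Its Interface*, 12:489–500.

[21] Zhu, C., Zhang, X., Yao, S., and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *The Annals of Statistics*, 48:3366–3394.

[22] Zhu, L., Miao, B., and Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. *Journal of the American Statistical Association*, 101:630–643.
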